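# Pulse Coupled Scheduling on Arbitrary Conflict Graphs: Convergence and an Exact Criterion for a Unique Fair Schedule

Claude

*Autonomous unpublished manuscript*

**Abstract.** The main theorem of Ferrari, Scaglione, Gentz and Hong on pulse coupled oscillator (PCO) scheduling concerns networks made of two cliques. This paper treats the same delay-free protocol on every connected conflict graph. From any collision-free start, and for any positive demands, the protocol converges exponentially. In round $t$ no timer moves by more than $O(t^{-1/4})$. The constant depends on the coupling factor and on the ratios among the demands and the guard parameter, but not on the network. We then determine exactly when the conclusion of the two-clique theorem holds. For a given firing order, the fixed point is unique and globally proportionally fair for all demands if and only if the complement of the conflict graph is disconnected and every cycle of conflicting nodes traversed in one frame is a clique. In that case the convergence time is bounded in terms of the heaviest clique, however many nodes and cliques there are.

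***Index terms*:** pulse coupled oscillator, locally connected networks, desynchronization, scheduling, proportional fairness.

## I. Introduction

Pulse coupled oscillators originate in Peskin's model of the cardiac pacemaker [2], whose synchronization under all-to-all coupling was established by Mirollo and Strogatz [3]. Oscillators that repel one another can instead divide a time frame among themselves. The DESYNC protocol [4] uses this effect to build a TDMA schedule. Pagliari, Hong and Scaglione [5] gave each node two timers, so that its share of the frame follows its demand, and their rule became the scheduling part of PulseSS [6].

In a fully connected network these rules are linear. In a locally connected network a node responds to whichever neighbors fire closest to it, and these neighbors change as the schedule evolves. Multi-hop DESYNC was explored in [7], while [8], [9] obtain guarantees on general graphs with different, randomized protocols. The closest work is that of Ferrari, Scaglione, Gentz and Hong [1]. Their Theorem 1 states that on two cliques the two-timer rule converges to a unique fixed point. It adds that this point is globally proportionally fair when the local nodes of each clique fire consecutively. They extend the statement to more cliques under assumptions on the order and the demands, estimate the rate for a single clique, and leave the general case open.

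We keep the update equations of [1], with exact timers and no propagation delays. The contributions are the following.

1. The protocol converges on every connected graph, at explicit rates. The time needed to approach local balance does not depend on the network (Theorem 1).
2. The fixed point is unique for each firing order on every graph with disconnected complement (Proposition 1). Two overlapping cliques are a special case.
3. We characterize the graphs and firing orders for which the fixed point is unique and globally fair for all demands. On these networks the heaviest clique bounds the convergence time (Theorem 2).

Section III shows that the dependence on the heaviest clique has the right order. It also shows that two statements of [1] need stronger hypotheses. Our proofs do not use the results of [1].

Several ideas come from other problems. The fixed points are weighted analogues of matrices balanced in the maximum norm. For that problem Schulman and Sinclair [10] gave a uniqueness test for individual instances and a polynomial bound for a randomized two-phase iteration. Lemma 2 adapts their non-uniqueness argument. The greedy paths in Lemma 3 and the concave modulus in Appendix C adapt tools of Amir, Nazarov and Peres [11] for Lipschitz learning. The random walk estimate in Appendix B is a variant of the bound for averaged nonexpansive maps in [12], [13]. Firing orders correspond to the toric partial orders of [14], and cycle ratios such as (3) are familiar from scheduling by edge reversal [15].

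### A. Notation

The conflict graph $\mathcal G=(\mathcal V,\mathcal E)$ is connected and has $n\ge2$ nodes. It is a *join* if its complement is disconnected. The frame has length 1. Node $i$ has demand $D_i>0$, the guard parameter is $\delta>0$, and the coupling factor is $\beta\in(0,1)$. We put

$$w_i=D_i+\delta,\qquad w(\mathcal K)=\sum_{i\in\mathcal K}w_i,\qquad \mu_i=\frac{\delta}{D_i+2\delta},\qquad \nu=\beta(1-\beta).$$

The ratio of the largest to the smallest of $\delta,D_1,\dots,D_n$ is $\kappa$. Norms are maximum norms, and vector inequalities hold coordinatewise.

## II. Pulse Coupled Scheduling Convergence

### A. Scheduling procedure

Each node has a start timer and an end timer, which delimit its slot. It updates both once after each slot, when the next neighbor starts. The slots of two neighbors alternate, and so do their updates. Write $i\to j$ if $i,j$ are neighbors and $i$ updates first. This orientation is acyclic. For $i\to j$ define the *offsets* $k_{ij}=0$ and $k_{ji}=1$.

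Let $[s_i(t)+t,\ e_i(t)+t]$ be the slot of node $i$ after $t$ updates. The state $x(t)\in\mathbb R^{2n}$ lists all $s_i(t)$ and $e_i(t)$. The predecessor's end and the successor's start are

$$p_i=\max_{j\sim i}(e_j-k_{ji}),\qquad q_i=\min_{j\sim i}(s_j+k_{ij}).\tag{1}$$

As in the equations of [1], these use the current values of the neighbors' timers. The phases $\Phi_i,\Psi_i$ of [1] equal the current time minus $s_i,e_i$, modulo 1. The update of [1] therefore reads

$$\begin{aligned}s_i&\leftarrow(1-\beta)s_i+\beta\,[(1-\mu_i)p_i+\mu_iq_i],\\ e_i&\leftarrow(1-\beta)e_i+\beta\,[\mu_ip_i+(1-\mu_i)q_i].\end{aligned}\tag{2}$$

The bracketed terms are the *targets*, and $Tx$ is the vector of all targets. Updates of nonadjacent nodes commute. Hence $x(t+1)=Sx(t)$, where the *round* $S$ updates each node once, in any order compatible with $\to$. Uniqueness of a fixed point of $S$ is always understood for the given offsets and up to a common time shift.

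### B. Links, levels and fairness

We join the $2n$ timers by directed *links* of two kinds.

- The *slot link* from $s_i$ to $e_i$ has weight $D_i$, offset 0 and length $e_i-s_i$.
- For each ordered pair of neighbors, the *guard* from $e_i$ to $s_j$ has weight $\delta$, offset $k_{ij}$ and length $s_j+k_{ij}-e_i$.

A state is *collision-free* if all lengths are positive. The *level* of a link $f$ is its length $\ell_f$ divided by its weight $w_f$. The *imbalance* $\rho_\tau(x)$ of a timer $\tau$ is the smallest level leaving $\tau$ minus the smallest level entering it.

A *walk* $P$ follows links, and has total length $\ell(P)$ and total weight $w(P)$. The length of a nonempty closed walk $C$ is the sum of its offsets. This is a positive integer $k(C)$, called its *winding*. A closed walk of winding 1 is a *one-turn cycle*. Define

$$\lambda^*=\min_C\frac{k(C)}{w(C)},\tag{3}$$

and call $C$ *critical* if it attains the minimum. Closed walks decompose into simple cycles, so the minimum exists.

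**Lemma 1.** *An update never decreases the smallest level, so collision-free states remain collision-free. The fixed points are the states with $\rho=0$. The smallest level is at most $\lambda^*$ in every state and equals $\lambda^*$ at every fixed point. Whenever it equals $\lambda^*$, all links of a critical cycle have level $\lambda^*$ and its nodes never move.*

The proof is in Appendix A. At a fixed point we call $\lambda_i=(e_i-s_i)/D_i$ the *level of node $i$*. It equals the level of the shortest guard on either side of $i$. In particular, every link touching $i$ has level at least $\lambda_i$.

A node is *local* if it belongs to only one maximal clique. The following criteria are those of [1].

**Definition 1.** A fixed point is *partially proportionally fair* if $\lambda_i=\lambda_j$ whenever $i,j$ are local nodes that fire consecutively in the same maximal clique.

**Definition 2.** A fixed point is *globally proportionally fair* if

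- (F1) all local nodes of a maximal clique have the same level, and
- (F2) every node $j$ has $\lambda_j\ge1/\max_{\mathcal K\ni j}w(\mathcal K)$, where $\mathcal K$ ranges over cliques.

### C. Convergence on arbitrary conflict graphs

**Theorem 1.** *For every connected graph, all positive demands and every collision-free initial state, $x(t)$ converges to a partially proportionally fair fixed point $x^\star$. The following bounds hold for $t\ge1$.*

*(a) Independently of the graph,*
$$\|x(2t+1)-x(2t)\|\le\frac{2\kappa}{1-\beta}\,(\nu t)^{-1/4}.$$

*(b) With $M=24\kappa n^2/\beta$ and $t_0=2\lceil4M^2/\nu\rceil$,*
$$\|x(t)-x^\star\|\le M\,2^{-\lfloor t/t_0\rfloor}.$$

*(c) Let $L$ be the largest total weight of the nodes on a simple path of $\mathcal G$, and put $\gamma=\beta\delta D_{\min}/(5L^2)$. Every level in $x(t)$ is at least $(1-2(1-\gamma)^t)\lambda^*$. Moreover, $\|x(t)-x^\star\|=O(e^{-\gamma t})$, with a constant that may depend on the network, the parameters and the initial state.*

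The proof is in Appendices B and C. By (6) below, part (a) also bounds every imbalance. For fixed $\beta,\delta$ and demands in a fixed compact subinterval of $(0,\infty)$, the equalities of Definition 1 therefore hold within $\varepsilon$ after $O(\varepsilon^{-4})$ rounds on any network. No such bound is possible for the distance to the limit (Section III-C). By Lemma 1, the value $\lambda^*$ in part (c) is the largest level that all slots and guards can reach together under the given offsets.

### D. Uniqueness and global fairness

Label the slots by pairs $(i,t)\in\mathcal V\times\mathbb Z$. The *firing order* is the partial order $\prec$ generated by $(i,t)\prec(j,t+k_{ij})$ for neighbors $i,j$. The initial state determines it.

**Definition 3.** The firing order is *transitive* if the nodes of every one-turn cycle form a clique. A *seam* is a partition of the slots into two nonempty sets, earlier and later, such that every earlier slot precedes every later slot.

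The first notion is toric transitivity [14]. A one-turn cycle is a directed path of $\to$ closed by one more edge, so a transitive orientation gives a transitive firing order.

Given a seam, connectivity gives each node $i$ a first later slot $(i,r_i)$. Since $(i,r_i-1)\prec(j,r_j)$, the $r_i$ differ by at most one. Translating the seam, we may assume $r_i\in\{0,1\}$. We then *count from the seam*, renumbering $(i,r_i)$ as slot 0. This discards at most one update per node and changes no length or winding. The new offsets are nonnegative and satisfy $k_{ij}+k_{ji}=1$, so they again define an acyclic orientation.

In this orientation **every sink is adjacent to every source**. Indeed, for a sink $i$ and a source $j$, the relation $(i,-1)\prec(j,0)$ gives a route from $i$ to $j$ of total offset 1. Its first and last steps both have offset 1, so it has only one step. Conversely, if every sink is adjacent to every source, the slots with $t<0$ and those with $t\ge0$ form a seam.

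**Proposition 1.** *Every firing order on a join has a seam. If a firing order on any connected graph has a seam, its fixed point $x^\star$ is unique for all positive demands. Let $W$ be the largest weight of a one-turn cycle. Counting from the seam, every collision-free trajectory satisfies, for a suitable shift of $x^\star$,*
$$\|x(t)-x^\star\|\le\frac8{\gamma_*}(1-\gamma_*)^t,\qquad\gamma_*=\frac{\beta\delta D_{\min}}{20W^2}.$$

The proof is in Appendix D. The next result identifies the networks on which the full conclusion of the two-clique theorem holds.

**Theorem 2.** *Fix a connected graph, a firing order and $\delta>0$. The following are equivalent.*

1. *For every choice of positive demands, the fixed point is unique and globally proportionally fair.*
2. *The graph is a join and the firing order is transitive.*

*When they hold, the bound of Proposition 1 applies with $W$ equal to the weight of the heaviest clique.*

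The proof is in Appendix E. For example, fix $\beta,\delta$ and a common demand. If such a network has clique number $k$, accuracy $\varepsilon$ is reached in $O(k^2\log(k/\varepsilon))$ rounds, whatever its size.

**Corollary 1.** *Statement 1 of Theorem 2 holds for some firing order if and only if $\mathcal G$ is a join and admits a transitive orientation. It holds for every firing order if and only if $\mathcal G$ consists of cliques that share one node and are otherwise disjoint.*

The proof is in Appendix F. The first class includes all complete multipartite graphs, which can have exponentially many maximal cliques.

## III. Examples

### A. Two cliques

Two overlapping cliques form a join, so Proposition 1 gives the uniqueness asserted in [1, Theorem 1]. Local nodes of different cliques lie on a common one-turn cycle exactly when they occupy different gaps between cyclically consecutive shared nodes. Thus the order is transitive exactly when the local nodes of *both* cliques occupy the *same* gap.

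Consecutiveness within each clique, which is the literal hypothesis of [1], is not enough. Take cliques $\{1,2,3\}$ and $\{1,3,4\}$, equal demands $D$, and firing order $1,2,3,4$. Each clique has one local node. The one-turn cycle through all four nodes is critical, so every node has level $1/(4(D+\delta))$. Condition (F2) requires $1/(3(D+\delta))$.

### B. A line

On the path $1,2,3,4$ take $D_1=D_4>D_2=D_3$. The critical simple cycles are those on $\{1,2\}$ and $\{3,4\}$, and they are disjoint. By Lemma 2 in Appendix A, the fixed point is not unique. The uniqueness for lines stated in [1, Corollary 1] thus needs a restriction on the demands.

### C. A lower bound

Take a ring or a complete graph with equal demands $D$, firing in the order $1,\dots,n$ within one frame. This order has a seam and $W=n(D+\delta)$. The fixed point has starts at the multiples of $1/n$.

Apply $\phi(\xi)=\xi+\cos(2\pi\xi)/(4\pi)$ to every timer of this fixed point. The map is increasing and commutes with integer shifts, so it commutes with (1) and gives a collision-free state $x$. This state is at distance at least $3/(16\pi)>1/20$ from every fixed point. Since $|\phi''|\le\pi$, Taylor's formula gives
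$$\|Tx-x\|\le\frac{\pi\delta}{2n^2(D+\delta)}.$$
By (5) below and nonexpansiveness, reaching accuracy $1/20$ takes $\Omega((1-\beta)n^2(D+\delta)/(\beta\delta))$ rounds. For $D\ge\delta$ and $\beta\le1/2$ this is $\Omega(1/\gamma_*)$, so Proposition 1 is sharp at fixed accuracy up to a logarithmic factor.

The authors of [1] observed in simulations that the largest clique predicts the rate. Theorem 2 gives an upper bound of that form under its hypotheses, and the ring shows that none holds for all networks.

## IV. Conclusions

The ideal two-timer protocol converges from every collision-free state on every connected conflict graph. Its limit is unique and globally fair for all demands exactly on joins with a transitive firing order. We do not know whether the exponent $1/4$ in Theorem 1(a) is optimal, and we do not claim that the bound $t_0=O(n^4)$ for fixed $\beta,\kappa$ is sharp. Delayed or quantized measurements are not covered.

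## Appendix

### A. Proof of Lemma 1 and a test for non-uniqueness

Let $a,c,b$ be the levels of the shortest guard entering $i$, of its slot link, and of the shortest guard leaving it. Then
$$\frac{q_i-p_i}{D_i+2\delta}=\mu_ia+(1-2\mu_i)c+\mu_ib.$$
Update (2) moves each of $a,c,b$ a fraction $\beta$ toward this average. Links not touching $i$ are unchanged, so the smallest level cannot decrease. Also,

$$\begin{aligned}(Tx-x)_{s_i}&=\delta[(1-\mu_i)\rho_{s_i}+\mu_i\rho_{e_i}],\\(Tx-x)_{e_i}&=\delta[\mu_i\rho_{s_i}+(1-\mu_i)\rho_{e_i}].\end{aligned}\tag{4}$$

A round fixes $x$ exactly when no node moves. As $\mu_i<1/2$, this means $\rho=0$.

The weighted mean level on a critical cycle is $\lambda^*$, so the smallest level is at most $\lambda^*$. If equality holds, every link of the cycle has level $\lambda^*$. Its nodes then have $a=c=b$ at all later times and never move. At a fixed point, each link of smallest level is followed by another. Such links contain a cycle, so their level is at least $\lambda^*$. ∎

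Let $d(\sigma,\tau)$ be the minimum, over walks from $\sigma$ to $\tau$, of the total offset minus $\lambda^*$ times the weight. It exists by (3). For a timer $o$ on a critical cycle, define the state
$$y^o_\tau=d(\tau,o).$$
By the triangle inequality, all its levels are at least $\lambda^*$. Every timer has an outgoing link of level exactly $\lambda^*$: the first link of an optimal walk to $o$ or, at $o$ itself, of the critical cycle. Hence $y^o$ is collision-free and $\rho(y^o)\le0$.

The next lemma uses Theorem 1 and is not needed to prove it.

**Lemma 2.** *If two timers lie on critical cycles but on no common critical closed walk, the fixed point is not unique.*

*Proof.* Call them $o,o'$. Then $d(o,o')+d(o',o)>0$. The difference $x_{o'}-x_o$ equals $d(o',o)$ in $y^o$ and $-d(o,o')$ in $y^{o'}$. By Lemma 1 it remains constant along both trajectories, so their limits are not shifts of one another. ∎

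### B. Proof of Theorem 1(a) and (b)

The maps $T$ and $S$, and each single update, preserve order on $\mathbb R^{2n}$ and commute with adding constants. They are therefore nonexpansive. Likewise $S=(1-\beta)I+\beta\tilde T$, where the map $\tilde T$ listing the targets used during a round is nonexpansive. Put $v(t)=\|x(t+1)-x(t)\|$, which is nonincreasing.

Induction over the updates of a round gives, for $\eta\ge0$,
$$Ty\le y+\eta\quad\Longrightarrow\quad Sy\le y+\frac{\beta\eta}{1-\beta}.\tag{5}$$
The same holds with signs and inequalities reversed. Next, $\|\tilde Tx-Tx\|\le\|Sx-x\|$, so $\|Tx-x\|\le(2/\beta)\|Sx-x\|$. Inverting (4) gives
$$\|\rho(x)\|\le\frac2\beta\Big(\frac1\delta+\frac2{D_{\min}}\Big)\|Sx-x\|.\tag{6}$$
Each construction below has a mirror image, obtained by negating times and reversing links, which changes the sign of $\rho$.

*Step 1: an averaging inequality.* Put $K_t(r)=\|x(t+r)-x(t)\|$ and $z(t)=\tilde Tx(t)$. Then
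$$x(t+2)=(1-\beta)^2x(t)+\nu z(t)+\nu z(t+1)+\beta^2z(t+1).$$
Subtract this from the same identity at time $t+r$, pairing the two middle terms crosswise. Since $K_{t+1}\le K_t$, for $r\ge1$ we obtain
$$K_{t+2}(r)\le(1-2\nu)K_t(r)+\nu K_t(r-1)+\nu K_t(r+1).$$
Let $R_t$ start at 1, step by $\pm1$ with probability $\nu$ each, and stop at 0. Then $\mathbb ER_t=1$. By reflection, $\Pr(R_t>0)$ is the probability that the unstopped process started at 0 lies in $\{0,1\}$ at time $t$. Fourier inversion bounds this by
$$\frac1\pi\int_{-\pi}^{\pi}\big(1-4\nu\sin^2(\xi/2)\big)^t\,d\xi\le\sqrt{\frac{\pi}{4\nu t}}.$$
Consequently
$$v(2t)\le\mathbb E\,K_0(R_t),\qquad\Pr(R_t>0)\le(\nu t)^{-1/2}.\tag{7}$$

*Step 2: part (a).* Let $x=x(0)$. Every link lies on a two-node cycle of length 1, so all lengths are in $(0,1)$. Let $w_-$ be the smallest link weight. Fix an integer $N\ge1$ and put $\theta_j=\max(0,1-j/N)/w_-$. Define
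$$u_\tau=\max\sum_{j=1}^h\big(\theta_{h-j}w_{f_j}-\ell_{f_j}(x)\big),$$
over all walks $f_1,\dots,f_h$ starting at $\tau$, including the empty walk. The maximum exists because lengths are positive and only finitely many $\theta_j$ are nonzero. One-link walks have positive value, so $0<u_\tau\le\kappa(N+1)/2$.

Set $y=x-u$, and let an optimal walk from $\tau$ have $h\ge1$ links. Deleting its first link shows that this link has level at most $\theta_{h-1}$ in $y$. Prepending any link entering $\tau$ shows that the latter has level at least $\theta_h$ in $y$. Thus $\rho(y)\le1/(Nw_-)$. By (4), (5) and order preservation,
$$S^rx\le x+\frac{\kappa(N+1)}2+\frac{r\beta\kappa}{(1-\beta)N}.$$
Take $N=\lceil\sqrt r\rceil$ and use the mirror bound. This gives $K_0(r)\le2\kappa\sqrt r/(1-\beta)$. By Cauchy–Schwarz, $\mathbb E\sqrt{R_t}\le\Pr(R_t>0)^{1/2}$, so (7) proves (a).

*Step 3: an error bound.*

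**Lemma 3.** *If $\rho(x)\le\eta$ with $\eta\ge0$, there is a state $y$ with $\rho(y)\le0$ and $x\le y\le x+2n\,w(\mathcal V)\eta$.*

*Proof.* The closed set $\{y\ge x:\rho(y)\le0\}$ contains a shift of $y^o$. Choose $y$ in it with the least coordinate sum, and put $u=y-x$. Along a link $f$, the increment of $u$ is $\ell_f(y)-\ell_f(x)$.

Let $\Lambda_\tau$ be the smallest $y$-level leaving $\tau$. Every link has $y$-level at least the value of $\Lambda$ at either end. Fix a value $\theta$ of $\Lambda$, and let $U$ be the maximum of 0 and the values of $u$ on $\{\Lambda<\theta\}$. Put
$$\mathcal A=\{\tau:\Lambda_\tau=\theta,\ u_\tau>U\},$$
and call a link *tight* if its $y$-level is $\theta$.

First, every timer of $\mathcal A$ is reached by a tight path that starts outside $\mathcal A$ and then stays in $\mathcal A$. Otherwise the unreached timers contain a strongly connected component $\mathcal B$ of tight links that no tight link enters. Decrease $y$ on $\mathcal B$ by a small constant. This preserves $y\ge x$ and increases no imbalance outside $\mathcal B$. If $\mathcal B$ is one timer, its imbalance was negative and remains so. If it is larger, each of its timers keeps an outgoing tight link, and all its incoming levels remain at least $\theta$. Either case contradicts the choice of $y$. The start of the resulting path has $\Lambda\le\theta$ and lies outside $\mathcal A$, so it has $u\le U$.

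Second, every link entering a timer of $\mathcal A$ has $x$-level at least $\theta-2n\eta$. Otherwise start at that timer and repeatedly follow the outgoing link of smallest $x$-level. Since $\rho(x)\le\eta$, the first $2n$ links have $x$-level below $\theta$. A timer with $u>U$ has $\Lambda\ge\theta$, so $u$ strictly increases along the next link and remains above $U$. This produces $2n+1$ distinct timers, which is impossible.

Along a simple tight path as above, $u$ therefore increases by at most $2n\eta$ times its weight. The weight of a link is determined by its head: $\delta$ for $s_i$ and $D_i$ for $e_i$. Summing over the successive values of $\theta$ charges each timer at most once. Hence $u\le2n\eta\,w(\mathcal V)$. ∎

The state in Lemma 3 satisfies $Sy\le y$, so it bounds all iterates of $x$ from above. With the mirror statement and (6), we get
$$K_t(r)\le2n\,w(\mathcal V)\,\|\rho(x(t))\|\le Mv(t)\qquad\text{for all }r.$$
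Applying (7) from time $t$ gives $v(t+t_0)\le v(t)/2$. Also $v(0)\le1$, since each timer moves within an interval $[p_i,q_i]$ shorter than the frame. Thus $x(t)$ is Cauchy, its limit is fixed, and (b) holds.

Finally, let $j,i$ be consecutive local nodes of a clique. The guard from $j$ to $i$ is the shortest leaving $j$ and the shortest entering $i$. The levels of their slot links therefore differ by $\rho_{e_j}+\rho_{s_i}$, which vanishes in the limit. ∎

### C. Proof of Theorem 1(c)

**Lemma 4.** *Let a nonempty walk $P$ begin or end at a timer of $i$. There is a random modification $P'$ of its ends at $i$ such that*
$$\mathbb Ew(P')=w(P),\qquad|w(P')-w(P)|\le2w_i,\qquad\operatorname{Var}w(P')\ge\delta D_i.$$
*It adds only the slot link of $i$ and shortest guards at $i$. After an update of $i$, the length of $P$ is at least $(1-\beta)\ell(P)+\beta\,\mathbb E\ell(P')$, where these lengths are taken before the update.*

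*Proof.* Let $g$ be the slot link of $i$, and $f^-,f^+$ its shortest incoming and outgoing guards. If $P=g$, take $P'=f^-gf^+$ with probability $1-2\mu_i$ and the empty walk otherwise. The variance is $2\delta D_i$, and the length bound is an equality.

Suppose $P\ne g$.

- If $P$ ends at $s_i$, delete its last guard with probability $1-\mu_i$, and otherwise append $gf^+$.
- If $P$ ends at $e_i$, delete its last guard and the final $g$ with probability $\mu_i$, and otherwise append $f^+$.

In both cases the weight change has mean zero, absolute value at most $w_i$, and variance $\delta w_i$. The deleted guard is no shorter than $f^-$. So the mean length change is at most the target of the last timer minus its current value.

Treat a beginning at $i$ symmetrically. If both ends are at $i$, modify them independently. The deletions do not overlap, since the first guard leaves $i$ and the last guard enters $i$. The length of a fixed walk changes only through its end timers, so the bound follows from (2). ∎

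For a number $\theta$ put $\Delta(P)=\theta w(P)-\ell(P)$. Let $\omega(r)=r(6L-r)$ on $[0,3L]$, extended as a constant. Suppose $w(P)\le L$, and suppose the bound $\Delta\le A\,\omega(w)$, with $A\ge0$, holds for $P$ and every $P'$. After an update at an end of $P$, Lemma 4 gives
$$\Delta(P)\le A\,[\omega(w(P))-\beta\delta D_{\min}]\le(1-\gamma)A\,\omega(w(P)).\tag{8}$$

*The lower bound on levels.* Take $\theta=\lambda^*$. By (3), deleting a closed subwalk does not decrease $\Delta$. Hence:

> (R) Every walk can be replaced by one of weight at most $L$ whose $\Delta$ is no smaller.

Since $\omega$ is nondecreasing, it suffices to check $\Delta\le A\omega(w)$ on walks of weight at most $L$. Initially it holds with $A=\lambda^*/(5L)$. By (8) every update preserves it. In a round, every walk has an end updated, and the last such update gives the factor $1-\gamma$. After $t$ rounds, each single link $f$ thus has $\Delta(f)\le2(1-\gamma)^t\lambda^*w_f$, as claimed. This argument applies to any $L\ge\max_iw_i$ satisfying (R).

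*The asymptotic rate.* Put $u=x-x^\star$ for the current state $x$, and write $O_t$ for a quantity that is $O(e^{-\gamma t})$ throughout round $t$. We show $u=O_t$ by induction on the node levels $\theta$ of $x^\star$. Call a timer *low* if its node has level below $\theta$, and assume the claim for low timers.

A *$\theta$-walk* uses only links of level $\theta$ in $x^\star$ and has no low interior timer. Its ends have level at most $\theta$. If it runs from $\sigma$ to $\tau$, then $\Delta=u_\sigma-u_\tau$. Deleting closed subwalks shows that (R) holds within this class. For large $t$, the shortest guards at a node of level $\theta$ have level $\theta$ in $x^\star$. Lemma 4 at such a node therefore also stays within the class.

Let $A(t)\ge0$ be the least constant with $\Delta\le A(t)\omega(w)$ on all $\theta$-walks in $x(t)$. Updates of low nodes change each $\Delta$ by $O_t$, and walks with two low ends have $\Delta=O_t$. All other $\theta$-walks are subject to (8). Thus
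$$A(t+1)\le(1-\gamma)A(t)+O_t.$$
Since $1-\gamma<e^{-\gamma}$, we get $A(t)=O_t$. Therefore $u_\sigma\le u_\tau+O_t$ along every $\theta$-walk, and each link of limiting level $\theta$ has current level at least $\theta-O_t$.

Consider a cycle of such links through nodes of level $\theta$. Its length is constant, so its links and the shortest guards at its nodes all have level $\theta+O_t$. By (4), its timers move by $O_t$ per round. As $u\to0$, they satisfy $u=O_t$.

From any timer of level $\theta$, following links of level $\theta$ forward leads to a low timer or to such a cycle. The same holds backward. These two walks bound $u$ from above and from below by $O_t$, completing the induction. ∎

### D. Proof of Proposition 1

We use an elementary fact about partial orders. An *incomparability path* is a sequence whose consecutive elements are incomparable.

> (P) An element strictly comparable with every element of an incomparability path lies above all of them or below all of them.

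Otherwise it would lie between two consecutive elements, making them comparable.

Write $z+1$ for the next slot of the node that owns slot $z$. If no incomparability path joins $z$ to $z+1$, there is a seam. Indeed, by (P), each slot outside the incomparability component of $z$ lies wholly above or wholly below that component. Those above it, which include $z+1$, form the later set.

In a join, split $\mathcal V$ into two nonempty, completely adjacent parts. Slots of different parts are comparable, and some slot $z'$ of the other part satisfies $z\prec z'\prec z+1$. An incomparability path from $z$ stays in one part, so by (P) it stays below $z'$. Hence there is a seam.

Now count from a seam, and write $\gamma=\gamma_*\le1/20$.

*Levels.* Every directed path of $\to$ extends to a path from a source to a sink, which closes to a one-turn cycle. So $W$ is the largest weight of a directed path. A closed walk of winding $k$ splits into $k$ directed paths, and therefore $\lambda^*=1/W$.

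Property (R) holds with $L=2W$. A walk of offset 0 has weight at most $W-\delta$, so a walk of offset 1 has weight at most $2W$. Given a walk of offset $k\ge2$, keep its initial and final pieces of offset 0. Extend the former forward to a sink and the latter backward to a source, and join them by a guard. The new walk has the same ends and offset 1. Its length is smaller by $k-1$ and its weight by at most $(k-1)W$, so $\Delta$ does not decrease.

By Appendix C and Lemma 1, all levels from $x(t)$ onward are at least $(1-\epsilon_t)\lambda^*$, where $\epsilon_t=2(1-\gamma)^t$.

*The ends of the frame.* In a collision-free state all sources have the same $p_i$, namely $p=\max_je_j-1$. All sinks have the same $q_i$, namely $q=\min_js_j+1$. Every timer lies in $(p,q)$. It follows that $p_i=\max_{j\to i}e_j$ if $i$ is not a source, and $q_i=\min_{i\to j}s_j$ if $i$ is not a sink.

Take a critical one-turn cycle, from a source $i_0$ to a sink $j_0$. Its length is 1. During round $t$, each of its links, and each shortest guard at its nodes, therefore has length within $\epsilon_t$ of $\lambda^*w_f$. By (2), $s_{i_0}$ moves by at most $3\epsilon_t/2$ in that round, so it is within $3\epsilon_t/(2\gamma)$ of its limit.

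Let $x^\star$ be *any* fixed point, shifted so that $s_{i_0}^\star$ equals this limit. The value $p$ differs from $s_{i_0}$ by one of the guards just considered, and $q$ differs from $s_{i_0}+1$ by the difference of two of them. Hence, throughout round $t$,
$$|p-p^\star|,\ |q-q^\star|\le\frac{3\epsilon_t}{2\gamma}+2\epsilon_t\le h_t,\qquad h_t:=\frac{2\epsilon_t}\gamma.$$
Choose the origin so that $p^\star=0$. Then $q^\star=1+\delta\lambda^*\le2$, and $\|x(0)-x^\star\|\le3/\gamma+6\le h_0$.

*The remaining timers.* The function $\psi(\xi)=1+\xi-\xi^2/4$ increases from 1 to 2 on $[0,2]$. Put $\phi_t(\xi)=\xi+h_t\psi(\xi)$. We show that $x(t)\le\phi_t(x^\star)$, which holds for $t=0$.

Suppose $x\le\phi_t(x^\star)$ just before node $i$ updates in round $t$. Since $\phi_t$ is increasing, the formulas for $p_i,q_i$ and the bounds on $p,q$ give $p_i\le\phi_t(p_i^\star)$ and $q_i\le\phi_t(q_i^\star)$. The target of either timer $\tau$ of $i$ is then at most
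$$\phi_t(x_\tau^\star)-\frac{h_t}4\mu_i(1-\mu_i)(q_i^\star-p_i^\star)^2=\phi_t(x^\star_\tau)-\frac{h_t}4\,\delta w_i\lambda_i^2.$$
As $\lambda_i\ge1/W$, its updated value is at most $\phi_t(x_\tau^\star)-5\gamma h_t\le\phi_{t+1}(x^\star_\tau)$. This completes the induction.

The function $\xi-h_t\psi(2-\xi)$ gives the lower bound in the same way. Thus $\|x(t)-x^\star\|\le2h_t$, which is the stated estimate. Starting the trajectory at a second fixed point proves uniqueness. ∎

### E. Proof of Theorem 2

If the firing order is transitive and has a seam, the orientation counted from the seam is transitive, because every directed path lies on a one-turn cycle. It is then a partial order on $\mathcal V$ whose chains are the cliques.

#### Sufficiency

Proposition 1 gives a seam, uniqueness and the rate. Every maximal clique forms a one-turn cycle, so transitivity makes $W$ the largest clique weight. Count from the seam and consider the fixed point.

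For (F1), suppose $i\to h\to j$, where $i,j$ are local nodes of a maximal clique. By transitivity, every other neighbor of $h$ is adjacent to $i$ or $j$, so $h$ is local too. The local nodes of a clique are thus consecutive, and partial fairness gives (F1).

For (F2), let $\mathcal V_1$ be a component of the complement of $\mathcal G$ that contains a source, and let $\mathcal V_2\ne\emptyset$ be the remaining nodes. By (P), every node of $\mathcal V_1$ precedes every node of $\mathcal V_2$. Take $j\in\mathcal V_1$; the other case is the mirror image.

From $j$, follow shortest incoming guards back to a source $a$, and shortest outgoing guards forward to a sink $b$. By the formulas for $p_i,q_i$ in Appendix D, this traces a chain $\mathcal K\ni j$. Node levels do not increase as we move away from $j$. So all slot links and guards of the chain have level at most $\lambda_j$.

It remains to bound the closing guard from $b$ to $a$. The first node $h$ of the chain in $\mathcal V_2$ has the earliest start in $\mathcal V_2$, because the node before it is adjacent to all of $\mathcal V_2$. A critical one-turn cycle contains a guard of level $\lambda^*$ from some $i\in\mathcal V_1$ into $\mathcal V_2$. The guard from $i$ to $h$ is no longer than that guard. Hence $\lambda_h=\lambda^*$, and so $\lambda_b=\lambda^*$.

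All sinks share the same $q$ and have level at least $\lambda^*$, so $b$ has the latest end. The guard from $b$ to $a$ is therefore the shortest entering $a$, and has level $\lambda_a\le\lambda_j$. Summing around the cycle gives $1\le\lambda_jw(\mathcal K)$. Since $\mathcal K$ is a clique, (F2) follows.

#### Necessity

Assume statement 1. Applying (F2) to a node of level $\lambda^*$ gives, for all demands and every closed walk $C$,
$$w(C)\le k(C)\max_{\mathcal K\text{ clique}}w(\mathcal K).\tag{9}$$
Below, $Q$ is sufficiently large, and nodes whose weight is not specified have weight $2\delta$.

*Step 1: the order is transitive.* If a one-turn cycle contains two nonadjacent nodes, give both weight $Q$. The cycle has weight at least $2Q$, while every clique has weight at most $Q+2n\delta$. This contradicts (9).

*Step 2: there is a seam.* Suppose not. By Appendix D, every slot $z$ is joined to $z+1$ by an incomparability path. Choose such a path $z_0,\dots,z_m=z_0+1$ with $m$ least over all slots. Then $m\ge2$. Extend it in both directions by $z_{j+m}=z_j+1$.

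Each segment $z_j,\dots,z_{j+m}$ is a shortest path, so $z_j$ is strictly comparable with $z_{j+2},\dots,z_{j+m}$. Since $z_j\prec z_{j+m}$, fact (P) gives $z_j\prec z_{j+2}$. It follows that
$$z_j\prec z_h\quad\Longrightarrow\quad h\ge j+2,\tag{10}$$
because $h\le j+1$ would imply $z_h\preceq z_j$ or $z_h\preceq z_{j+1}$. The $z_j$ are distinct: if $z_h=z_j$ with $h>j$, then $z_h\prec z_{j+2}$ contradicts (10). Thus $z_0,\dots,z_{m-1}$ belong to $m$ distinct nodes, which we call *marked*. Every slot of a marked node is some $z_j$.

A closed walk of winding $k$ with $N\ge1$ visits to marked nodes gives a chain of $N$ steps from some $z_j$ to $z_{j+km}$. By (10),
$$2N\le km,\tag{11}$$
with equality only if every step increases the index by exactly 2. Give the marked nodes weight $Q$.

Suppose $m$ is odd. The chain $z_0\prec z_2\prec\dots\prec z_{2m}$ gives a closed walk of winding 2 and weight at least $mQ$. Every clique lies on a one-turn cycle, so by (11) it has at most $(m-1)/2$ marked nodes. This contradicts (9).

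Suppose $m$ is even. Marked nodes then have a well-defined parity, and a closed walk with equality in (11) visits only one parity. A simple cycle with equality must therefore have winding 1 and contain all $m/2$ marked nodes of that parity. Both kinds exist, by the chains $z_0\prec z_2\prec\dots\prec z_m$ and $z_1\prec z_3\prec\dots\prec z_{m+1}$.

Change the weight of one marked node by an amount independent of $Q$, so that the heaviest cycles of the two kinds weigh the same. For large $Q$ both are critical, and every critical simple cycle has equality in (11). A critical closed walk decomposes into critical simple cycles, so it also has equality and cannot visit both parities. Lemma 2 now contradicts uniqueness.

*Step 3: the graph is a join.* Count from the seam, so that $\to$ is a partial order. Suppose the complement of $\mathcal G$ is connected, and take in it a shortest path $i_1,\dots,i_m$ from a source to a sink. Its odd-indexed nodes form a clique of $\mathcal G$, and so do its even-indexed nodes. Give the two ends weight $Q$ and the interior nodes weight $2Q$.

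A clique contains no two consecutive nodes of the path. The path therefore contributes to its weight $Q$ times the number of path edges it touches. This is at most $(m-1)Q$, with equality exactly when the clique contains all odd-indexed or all even-indexed nodes. Call such cliques *odd* and *even*. For large $Q$ they outweigh all others.

No node belongs to both an odd and an even clique. This is clear for nodes on the path. Any other such node would be comparable with the whole path, so by (P) it would lie below a source or above a sink.

Let $\mathcal K_1,\mathcal K_2$ be heaviest odd and even cliques, with weights $W_1,W_2$. Adding $\delta$ to the weight of $i_1$ if necessary, assume $W_1\ne W_2$. For each node of $\mathcal K_r$, the heaviest clique containing it has weight $W_r$. By (F2), every link touching $\mathcal K_r$ has level at least $1/W_r$. The one-turn cycle on $\mathcal K_r$ has length 1, so all its links have level exactly $1/W_r$.

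Each $\mathcal K_r$ is a maximal chain, from a source $a_r$ to a sink $b_r$. The seam provides guards from $b_1$ to $a_2$ and from $b_2$ to $a_1$. Each touches both cliques, so their total length is at least $2\delta\max(1/W_1,1/W_2)$. But their total length equals that of the guards from $b_1$ to $a_1$ and from $b_2$ to $a_2$, which is $\delta/W_1+\delta/W_2$. This contradicts $W_1\ne W_2$. ∎

### F. Proof of Corollary 1

Every acyclic orientation comes from a collision-free state: assign short disjoint slots along a linear extension. The first assertion follows from Theorem 2 and the opening observation of Appendix E.

Suppose statement 1 holds for every order. Any cycle of $\mathcal G$ is a one-turn cycle for some order, so every cycle spans a clique. Split the join into two completely adjacent parts. If both contained a nonadjacent pair, these pairs would form a four-cycle that is not a clique. Hence some node $o$ is adjacent to all others. An induced three-node path in $\mathcal G-o$ would again give such a four-cycle, so $\mathcal G-o$ is a disjoint union of cliques.

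Conversely, a graph of this form is a join and each of its simple cycles lies in one clique. Theorem 2 then applies to every firing order. ∎
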